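\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Pf}{\mathcal{P}}

\title{Sparse Integer Polynomial Multiplication in a Single Loop}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nakos showed that two sparse integer polynomials can be multiplied in time nearly linear in the number of input and output terms, however many cancellations occur. We give a short proof of his theorem, with a slightly smaller running time than he stated. The setting is the same: a word RAM, degrees below $N$, coefficients of $O(\log N)$ bits, and success probability $99/100$. The algorithm is one loop that hashes the missing part of the product modulo random primes of doubling size. It needs no bound on the output size, and it has no restarts, no voting, no error correction and no separate verification routine.
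\end{abstract}

\section{Introduction}

The Fast Fourier Transform multiplies polynomials of degree less than $N$ in time $O(N\log N)$. When the factors have only $s$ terms and the product has about $k$, one wants time $(s+k)\cdot\mathrm{poly}(\log N)$ instead. What makes this hard is that $k$ is unknown, and that cancellations can make it far smaller than the sumset of the two supports.

For non-negative coefficients the goal was reached by Cole and Hariharan \cite{CH02}; see \cite{BFN21,JX24,Vau26} for faster algorithms. For signed coefficients, Arnold and Roche \cite{AR15} obtained a time nearly linear in the size of the sumset, and Nakos \cite{Nak20} obtained a time nearly linear in $s+k$. He reads exponents from the phases of rounded complex numbers. Later work reads them from a derivative, following Huang \cite{Hua19}. This gives the standard form of the argument, which is outlined in \cite[Section 3.2]{BFN21} and presented in Fischer's thesis \cite[Section 2.2.2]{Fis23}, and which runs in time $O((s+k)\log^2N)$. Bit complexity is studied in \cite{GGP20} and in \cite{HCQG26}, which corrects a claim of \cite{GGP20}.

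These proofs for the signed case have several layers. An inner routine assumes a bound on $k$ and hashes the product. Collisions create false terms, which must be outvoted \cite{Nak20}, cancelled in later rounds \cite{Nak20,BFN21}, or filtered by a second batch of hashes \cite[Section 4]{HCQG26}. The routine is then restarted for growing guesses of $k$, and a separate identity test decides when to stop.

In this paper we prove Nakos's theorem, in his model and with his success probability, using one loop in place of these layers. We substitute $X\mapsto rX$ once, for a random $r$ in a large prime field. After that, the two hashed vectors needed to read off terms also reveal which buckets hold a collision and whether anything is left to find. So no false term is recorded, and the work done with tables that were too small can be kept. One hash per table size then suffices.

The individual ingredients are known. The random substitution is the \emph{diversification} of Giesbrecht and Roche \cite{GR11}, used to expose collisions by Arnold, Giesbrecht and Roche \cite{AGR16}. Van der Hoeven \cite[Section 4.2]{Hoe25} rejects a bucket when a quotient of two evaluations is out of range; our collision test is a version of his. Subtracting recovered terms and hashing again is the framework of \cite{GLPS12,AGR13,Nak20}. The squaring recurrence of Lemma~\ref{lem:peel} appears in the error-correction step of Bringmann, Fischer and Nakos \cite{BFN21}, and goes back at least to multilevel hashing \cite{BK90}. Our contribution is the way these are combined and the short analysis that results. We claim no record in running time.

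\section{Preliminaries}

We write $[N]=\{0,\dots,N-1\}$, $E_i$ for the coefficient of $X^i$ in a polynomial $E$, and $\|x\|_0$ for the number of non-zero entries of a vector $x$. The cyclic convolution of $x,y\in\mathbb{Z}^N$ is $x\star y$. For a prime $q$ we identify $\F_q$ with $[q]$. Logarithms are binary, $L=\lceil\log N\rceil$, and a logarithm inside $O(\cdot)$ is read as at least $1$.

As in \cite{Nak20}, the machine has words of $\Theta(\log N)$ bits and every input coefficient fits in a word. Arithmetic on $O(1)$ words takes constant time, and so does drawing a uniform integer from a range of size $N^{O(1)}$. For a prime $q\le N^{O(1)}$, an inverse in $\F_q$ or a power with exponent below $N$ therefore costs $O(L)$. We use three textbook facts.

\begin{itemize}
\item[(F1)] For every integer $m\ge1$, the interval $(m,2m]$ contains more than $m/(3\ln 2m)$ primes \cite[Chapter 5]{Sho09}. The sieve of Eratosthenes lists them in time $O(m\log m)$.
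\item[(F2)] For $2\le Q\le N^{O(1)}$, a prime in $(Q,2Q]$ can be found in time $O(L^2\log L)$ with probability $999/1000$: give each of $O(L)$ random candidates $O(\log L)$ Miller--Rabin tests \cite[Chapter 10]{Sho09}.
\item[(F3)] For $q\le N^{O(1)}$ and $L\le m\le N^{O(1)}$, the FFT multiplies two dense polynomials of degree less than $m$ over $\mathbb{Z}/q\mathbb{Z}$ in time $O(m\log m)$ \cite[Section 4.3.3]{Knu97}.
\end{itemize}

\section{Result}

\begin{theorem}\label{thm:main}
Let $u,v\in\mathbb{Z}^n$ have word-size entries and be given as lists of their non-zero entries. Let $x,y\in\mathbb{Z}^N$ be $u,v$ padded with zeros to length $N=2n$, and put $s=\|x\|_0+\|y\|_0$ and $k=\|x\star y\|_0+4$. With probability at least $99/100$, Algorithm~\ref{alg:main}, which is not given $k$, outputs the positions and values of the non-zero entries of $x\star y$ in time
\[
O\big(s\log N\;+\;k\log N\cdot\log k\cdot\log(k\log N)\;+\;\log^2N\cdot\log\log N\big).
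\]
\end{theorem}

The bound stated by Nakos (Theorem 3.1 of the arXiv version of \cite{Nak20}) is
\[
k\log^2N\log(k\log^2N)\log\log k\;+\;s\log k\log N(\log\log k)^2\;+\;\widetilde O(\log^3N)\log\|x\star y\|_0 .
\]
Since $4\le k\le N+4$, his second term dominates our first, and his first term dominates our other two. Thus Theorem~\ref{thm:main} implies his theorem in full.

\section{Overview of the Algorithm}

Reducing a polynomial modulo $X^p-1$ throws each term $cX^j$ into the bucket $j\bmod p$. We do this for the part of the product that is still missing, and for the same polynomial with each $cX^j$ replaced by $jcX^j$. If a bucket holds a single term, the quotient of its two values is the exponent $j$. If it holds several, the random substitution pushes the quotient outside $[N]$, with high probability. The substitution also prevents the terms in a bucket from cancelling, so an all-zero table means that we are done.

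The algorithm therefore plays a simple game on the support of the product: in each round, pick a prime and delete the elements that are alone in their buckets. Early rounds may achieve nothing, but they do no harm. Once the table has size about $k\log N$, the surviving fraction is squared in each round, and about $\log\log k$ further rounds delete everything. Those extra doublings cost a factor $O(\log k)$, which we can afford.

\section{Algorithm and Proof}

Put $f=\sum_iu_iX^i$, $g=\sum_iv_iX^i$ and $h=fg$. As $\deg h<N$, the coefficient vector of $h$ is $x\star y$. Let $U\le N^{O(1)}$ be the largest of $1$ and all $|u_i|,|v_i|$, so that $|h_i|\le nU^2$ for every $i$. Below, $C$ is a large absolute constant.

\begin{definition}
For $E\in\F_q[X]$ let $\partial E=\sum_i iE_iX^i$ and $\Pf_p(E)=E\bmod(X^p-1)$. Thus $\Pf_p(E)_b=\sum_{i\equiv b \ (\mathrm{mod}\ p)}E_i$ for $b\in[p]$.
\end{definition}

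\begin{algorithm}[ht]
\caption{$\textsc{Multiply}(f,g)$}\label{alg:main}
\begin{algorithmic}[1]
\State Find a prime $q\in(Q,2Q]$, where $Q=CN^4U^2$, and pick $r\in\F_q\setminus\{0\}$ uniformly.
\State $F\gets f(rX)$,\quad $G\gets g(rX)$,\quad $W\gets0$ \Comment{lists of terms over $\F_q$}
\For{$t=0,1,2,\dots$}
  \State Pick a uniformly random prime $p_t\in(m_t,2m_t]$, where $m_t=6L\cdot2^t$.
  \State $A\gets\Pf_{p_t}(FG-W)$,\quad $B\gets\Pf_{p_t}(\partial(FG-W))$ \Comment{by Lemma~\ref{lem:fold}}
  \State \textbf{if} $A=0$ \textbf{then return} $W(r^{-1}X)$, with coefficients lifted to $(-q/2,q/2)$.
  \For{each $b$ with $A_b\ne0$}
    \State $j\gets B_b/A_b$ in $\F_q$;\quad \textbf{if} $j\in[N]$ \textbf{then} $W\gets W+A_bX^j$.
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The product $FG$ is never expanded.

\begin{lemma}\label{lem:fold}
If $F,G,W$ have $z$ terms in total and $L\le p\le N^{O(1)}$, then $\Pf_p(FG-W)$ and $\Pf_p(\partial(FG-W))$ can be computed in time $O(z+p\log p)$.
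\end{lemma}

\begin{proof}
By the product rule, $\partial(FG-W)=\partial F\cdot G+F\cdot\partial G-\partial W$. Reduce $F,G,W,\partial F,\partial G,\partial W$ modulo $X^p-1$ in time $O(z+p)$, and compute the three products modulo $X^p-1$ by (F3).
\end{proof}

The next lemma provides both the collision test and the stopping rule.

\begin{lemma}\label{lem:decode}
Let $q>N$ be prime, let $p\ge1$ and $S\subseteq[N]$, and let $c_i\in\F_q$ be non-zero for each $i\in S$. Call $I_b=\{i\in S: i\equiv b\pmod p\}$ a bucket, and put
\[
A_b=\sum_{i\in I_b}c_ir^i,\qquad B_b=\sum_{i\in I_b}ic_ir^i .
\]
For all but at most $N^3$ values of $r\in\F_q$, every non-empty bucket has $A_b\neq0$ and satisfies:
\begin{itemize}
\item if $I_b=\{j\}$, then $B_b/A_b=j$;
\item if $|I_b|\ge2$, then $B_b/A_b\notin[N]$.
\end{itemize}
\end{lemma}

\begin{proof}
View $A_b$ and $B_b$ as polynomials in $r$. If $I_b\neq\emptyset$, then $A_b$ is a non-zero polynomial. If $I_b=\{j\}$, then $B_b=jA_b$. If $|I_b|\ge2$, then for each $j\in[N]$ the polynomial
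\[
B_b-jA_b=\sum_{i\in I_b}(i-j)c_ir^i
\]
is non-zero, because $I_b$ contains some $i\ne j$ and $0<|i-j|<q$. So it suffices that $r$ avoid the roots of at most $N(N+1)$ non-zero polynomials of degree at most $N-1$. There are fewer than $N^3$ such roots.
\end{proof}

We now analyze the game, which involves only the primes $p_0,p_1,\dots$. Think of them as drawn independently in advance. Let $S_0$ be the support of $h$, and define
\[
S_{t+1}=\{i\in S_t:\ i\equiv j\ (\mathrm{mod}\ p_t)\text{ for some }j\in S_t\setminus\{i\}\}.
\]

\begin{lemma}\label{lem:peel}
Let $T=a+\ell$, where $a=\lceil\log k\rceil+10$ and $\ell=\lceil\log\log 4k\rceil$. Then $S_T=\emptyset$ with probability at least $1-2^{-8}$.
\end{lemma}

\begin{proof}
For distinct $i,j\in[N]$, the number $i-j$ has at most $\ln N/\ln m_t$ prime divisors larger than $m_t$. By (F1), there are at least $m_t/(6\ln m_t)$ choices for $p_t$. Hence $i\equiv j\pmod{p_t}$ with probability at most $6\ln N/m_t\le2^{-t}$, and summing over ordered pairs gives
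\[
\mathbb{E}\big[\,|S_{t+1}|\ \big|\ S_t\big]\le2^{-t}|S_t|^2 .
\]
Put $\sigma_t=|S_t|/(2k)$, so that $\sigma_t\le1/2$ and $\mathbb{E}[\sigma_{t+1}\mid S_t]\le2k\cdot2^{-t}\sigma_t^2$. By Markov's inequality, $\sigma_{t+1}>\sigma_t^2$ has probability at most $2k\cdot2^{-t}$. (It is impossible when $\sigma_t=0$.) The sum of these bounds over $t\ge a$ is $4k\cdot2^{-a}\le2^{-8}$. If $\sigma_{t+1}\le\sigma_t^2$ for all $t\ge a$, then $\sigma_T\le2^{-2^\ell}\le1/(4k)$, that is, $|S_T|\le1/2$.
\end{proof}

It remains to check that the algorithm follows the game.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By (F2) and Lemma~\ref{lem:peel}, except with probability $10^{-3}+2^{-8}$, the number $q$ is prime and $S_T=\emptyset$. Fix such $q,p_0,\dots,p_T$. This fixes $S_0,\dots,S_T$, while $r$ is still uniform. For $i\in S_0$ we have $0<|h_i|<q/2$, so $h_i$ is non-zero in $\F_q$ and is recovered by lifting its residue.

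Apply Lemma~\ref{lem:decode} with $S=S_t$, $p=p_t$ and $c_i=h_i$, for each $t\le T$. As $T=O(\log k)=O(N)$, all its conclusions hold except with probability $(T+1)N^3/(q-1)\le10^{-3}$, if $C$ is large enough. Assume that they hold. The total probability we have excluded is $2\cdot10^{-3}+2^{-8}<1/100$.

We claim that at the start of every round $t\le T$ that is reached,
\begin{equation}\label{eq:inv}
FG-W=\sum_{i\in S_t}h_ir^iX^i .
\end{equation}
This holds for $t=0$, since $FG=h(rX)$. If it holds for $t$, then the coefficients $A_b,B_b$ computed in round $t$ are those of Lemma~\ref{lem:decode}. So $A=0$ if and only if $S_t=\emptyset$. Otherwise the round adds to $W$ exactly the terms $h_jr^jX^j$ for which $j$ is alone in its bucket, and this gives \eqref{eq:inv} for $t+1$. The algorithm therefore stops at the first $t$ with $S_t=\emptyset$, which is at most $T$. At that moment $W=h(rX)$, so the output is $h$.

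Finding $q$ takes time $O(L^2\log L)$, and the substitutions of $rX$ and $r^{-1}X$ take $O((s+k)L)$. By \eqref{eq:inv}, the list $W$ has at most $k$ terms and at most $k$ of the $A_b$ are non-zero. Round $t$ thus costs $O(s+k+m_t\log m_t)$ for the sieve and Lemma~\ref{lem:fold}, and $O(kL)$ for the divisions. The $m_t$ double up to $m_T=6L\cdot2^T=O(kL\log k)\le N^{O(1)}$, so all the rounds together cost
\[
O\big((s+kL)\log k+m_T\log m_T\big)=O\big(sL+kL\log k\log(kL)\big),
\]
where we used $\log k=O(L)$. Adding the three costs gives the stated bound.
\end{proof}

\end{document}
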